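# Two Robust Classifiers Make a Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that adversarial training learns the distribution of its inputs. Consider $\ell_2$ adversarial training with the cross-entropy loss, on smooth data with overlapping classes that lie on a manifold of any dimension. To leading order in the attack radius, the excess loss is a score matching objective. A classifier with $K$ classes is sensitive to at most $K-1$ components of the score at each point. Even so, three classes generically suffice for nearly optimal robust classifiers to determine the entire distribution. Moreover, a random sequence of attacks, driven by two such classifiers with different radii, samples from that distribution in the limit. These results give a precise form to the connection between robustness and generative modeling conjectured by Tsipras et al.

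## 1 Introduction

A classifier is trained to predict a label from an input. Its ideal output, the conditional probability of the label, does not change when the inputs are reweighted. Standard training therefore gives a model no reason to know which inputs are likely.

Adversarially trained models appear to know this anyway. Tsipras et al. (2019) found that their gradients resemble natural images, and that large attacks on them turn an image of one class into a plausible image of another. They conjectured that the resemblance to generative adversarial networks comes from the saddle point problem underlying both methods. Robust classifiers have since been used for image synthesis (Santurkar et al., 2019). The explanations offered so far rest on analogies with energy-based models, or on hypotheses tested by experiment (Zhu et al., 2021; Wang et al., 2022; Srinivas et al., 2023). Two questions remain: *Does adversarial training force a classifier to learn the distribution of its inputs?* And if it does, *can attacks be used to sample from it?*

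**Our contributions.** We answer both questions affirmatively for the usual $\ell_2$ objective, when the classes overlap, the task is generic and the radius $\varepsilon$ is small.

We first identify what the objective learns. Every measurable classifier with excess adversarial loss $o(\varepsilon^2)$ equals the Bayes classifier plus an explicit correction of order $\varepsilon$, up to a smaller error. This correction contains the score, that is, the gradient of the log-density of the inputs. For almost every task with at least three classes, it determines the density in any dimension.

We then give a sampler. It draws a label from one classifier and attacks that label. It then draws a label from a more robust classifier and runs a targeted attack toward the new label. Repeating these steps produces samples from the data distribution. For data of full dimension, the first classifier can be a standard one. Thus the disagreement between standard and robust models, which causes the trade-off between them, also encodes the data.

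## 2 On What Adversarial Training Learns

**The data.** Let $M\subset\mathbb R^d$ be a connected smooth $m$-dimensional submanifold without boundary, closed as a subset. We allow $M=\mathbb R^d$. The pair $(X,Y)\sim\mathcal D$ takes values in $M\times\{1,\dots,K\}$ and has smooth, strictly positive densities $p_1,\dots,p_K$ with respect to volume on $M$. For example, any $K$-class distribution takes this form once Gaussian noise is added to its inputs. Let $P$ be the law of $X$, and put
$$p=\sum_y p_y,\qquad \eta_y=p_y/p,\qquad s=\nabla\log p .$$
Thus $\eta$ is the Bayes classifier and $s$ is the score.

Functions on $M$ are extended to nearby points by composing with the nearest-point projection $\pi$, so their gradients on $M$ are tangent to $M$. Divergences are taken within $M$. A bar denotes an average over labels with weights $\eta_y$, and $|\cdot|$ is the Euclidean norm.

**The objective.** A classifier is any Borel map $q$ from $\mathbb R^d$ to probability vectors. Its adversarial loss (Madry et al., 2018) and its excess loss are
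$$L_\varepsilon(q)=\mathbb E\sup_{|z-X|\le\varepsilon}\big[-\log q_Y(z)\big],\qquad \Delta_\varepsilon(q)=L_\varepsilon(q)-\inf_{q'}L_\varepsilon(q').\tag{1}$$
The supremum is universally measurable, so the expectation is defined. The adversary is free to leave $M$.

A family $q^\varepsilon$ is *uniformly smooth near* a set $S$ if, on a fixed neighborhood of $S$ in $\mathbb R^d$, the functions $\log q^\varepsilon_y$ and each of their derivatives are bounded uniformly in $\varepsilon$.

**How the density enters.** On the open set $U=\{x\in M:\nabla\eta_y(x)\ne0\text{ for all }y\}$, define
$$n_y=\frac{\nabla\eta_y}{|\nabla\eta_y|},\qquad b_y=\frac{\operatorname{div}(p_yn_y)}{p_y}=\langle n_y,s\rangle+c_y,\qquad \dot\eta_y=\eta_y(b_y-\bar b).\tag{2}$$
Here $c_y=|\nabla\log\eta_y|+\operatorname{div}n_y$ depends only on $\eta$ and $M$.

Informally, the adversary moves an input with label $y$ by $-\varepsilon n_y$. This multiplies $p_y$ by about $1+\varepsilon b_y$, so the best response is about $\eta+\varepsilon\dot\eta$. Each possible label points back to a different clean input. To guess the label, the classifier must know which of these inputs is more likely.

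### 2.1 Adversarial training is score matching

The calculation above is not a proof. A general classifier has no gradient, and we have no description of the optimum near critical points of $\eta$ or in the tails of $P$. The following theorem, proved in Appendix A, needs no assumption about either.

**Theorem 2.1 (Robust classifiers learn the score).** *Let $S\subset U$ be compact.*

*(a) There are $C,\varepsilon_0>0$ such that, for every $\varepsilon<\varepsilon_0$ and every classifier $q$,*
$$\int_S|q-\eta-\varepsilon\dot\eta|^2\,dP\le C\big(\Delta_\varepsilon(q)+\varepsilon^3\big).$$

*(b) For every smooth $\beta:U\to\mathbb R^K$,*
$$\inf\big\{\Delta_\varepsilon(q):\ q_y\propto\eta_ye^{\varepsilon\beta_y}\text{ on }S\big\}=\frac{\varepsilon^2}{2}\int_S\operatorname{Var}_{y\sim\eta}(\beta_y-b_y)\,dP+o(\varepsilon^2).$$

*(c) There is a family $q^\varepsilon$, uniformly smooth near $S$, with $\Delta_\varepsilon(q^\varepsilon)=O(\varepsilon^3)$.*

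To interpret (b), take a candidate score $\hat s$ and set $\beta_y=\langle n_y,\hat s\rangle+c_y$. The leading term becomes
$$\frac{\varepsilon^2}{2}\int_S(\hat s-s)^\top\Gamma\,(\hat s-s)\,dP,\qquad \Gamma=\operatorname{Cov}_{y\sim\eta}(n_y).$$
This is the score matching loss of Hyvärinen (2005), weighted by the covariance of the attack directions.

Taking $\beta=0$ shows that a classifier can equal $\eta$ on $S$ and still have excess loss $O(\varepsilon^2)$. So $\varepsilon^2$ is the scale below which the correction must be learned.

**The price of robustness.** The same correction produces a trade-off in the cross-entropy loss. We also show in Appendix A that every classifier satisfies
$$\Delta_0(q)+\Delta_\varepsilon(q)\ge\frac{\varepsilon^2}{4}\int_S\operatorname{Var}_{y\sim\eta}(b_y)\,dP-C\varepsilon^3.\tag{3}$$

### 2.2 Three classes determine the data

The matrix $\Gamma$ has rank at most $K-1$, which may be far smaller than $m$. However, if we know the derivatives of $\log p$ along two vector fields, we also know its derivative along their Lie bracket.

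Let $U^*$ be the open set of points of $U$ at which $\nabla\eta_1,\dots,\nabla\eta_K$ and their iterated brackets span the tangent space. Call $\mathcal D$ *nondegenerate* if $U^*$ is connected and has full measure. This condition does not involve $p$. We prove the next theorem in Appendix B.

**Theorem 2.2 (Robust classifiers determine the distribution).**

*(a) Let $\mathcal D$ and $\mathcal D'$ be nondegenerate distributions on $M$. If one family of classifiers $q^\varepsilon$ has excess loss $o(\varepsilon^2)$ for both, then $\mathcal D=\mathcal D'$.*

*(b) Let $K\ge3$ and $m\ge2$. Given any $\mathcal D$, replace $\eta_y$ by $\eta^\theta_y\propto\eta_ye^{\theta_y}$, where $\theta_1,\dots,\theta_K$ are polynomials on $\mathbb R^d$ of degree at most $2m$. For Lebesgue-almost every choice of coefficients, the resulting distribution is nondegenerate.*

For standard training, (a) fails completely, since $\eta$ is optimal for every $p$.

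**On the assumptions.** Some form of nondegeneracy is needed. If a coordinate is independent of the label and the other coordinates, an optimal classifier can ignore it, whatever its law. Some overlap is needed too. If the classes are more than $2\varepsilon$ apart, a classifier that depends only on their supports has zero loss.

## 3 Generative abilities of robust classifiers

We now turn to what attacks can extract from these classifiers. For a smooth classifier $q$, let $\Psi_y^t$ be the flow in $\mathbb R^d$ of $\nabla q_y/|\nabla q_y|$. This is the normalized gradient attack with infinitesimal steps. It has length $|t|$, and moves toward class $y$ for $t>0$ and away from it for $t<0$. Let $\Phi_y^t$ be the flow of $n_y$, which stays in $M$.

**Large attacks follow the data manifold.** When $m<d$, the standard loss places no constraint on derivatives normal to $M$. An attack on a Bayes-optimal classifier can therefore leave the data at once (see also Anders et al., 2020). Robustness at a vanishing radius rules this out, even for attacks of fixed length. The proof is in Appendix C.

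**Theorem 3.1 (Gradients align with the data).** *Let $S\subset U$ be compact. Suppose $q^\varepsilon$ is uniformly smooth near $S$ and $\Delta_\varepsilon(q^\varepsilon)=O(\varepsilon^{2+\alpha})$ for some $\alpha>0$. Then $\nabla q^\varepsilon_y=\nabla\eta_y+o(\sqrt\varepsilon)$ uniformly on $S$. Moreover, if $\Phi_y^t(x)\in S$ for $0\le t\le R$, then*
$$\sup_{0\le t\le R}|\Psi_y^t(x)-\Phi_y^t(x)|=o(\sqrt\varepsilon).$$

**Random attacks sample from the data.** One classifier gives the sum $\eta+\varepsilon\dot\eta$. A second one separates the two terms. Let $f$ and $g$ be classifiers, with $g$ the more robust, and let $\Psi$ denote attacks on $g$.

To avoid critical points, fix a smooth, compactly supported *window* $\zeta:\mathbb R^d\to[0,1]$. We require that $S=M\cap\operatorname{supp}\zeta$ lie in $U$, and that $\Omega=M\cap\{\zeta>0\}$ be a nonempty connected subset of $U^*$. If $\mathcal D$ is nondegenerate, $P(\Omega)$ can be made arbitrarily close to $1$.

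One step of the sampler from a point $x$ is as follows.

1. Draw $y\sim f(x)$ and attack it: $z=\Psi_y^{-\varepsilon}(x)$.
2. Draw $y'\sim g(z)$ and attack toward it: $x'=\Psi_{y'}^{\varepsilon}(z)$.
3. Move to $x'$ with probability $\zeta(z)^2$. Otherwise, or if either attack is undefined, stay at $x$.

The sampler never evaluates a density and never projects onto $M$. Our main result, proved in Appendix D, is that it generates the data.

**Theorem 3.2 (Two classifiers generate the data).** *Suppose that $f=f^\varepsilon$ and $g=g^\varepsilon$ satisfy one of the following conditions.*

*(i) They are uniformly smooth near $S$, and $\Delta_\varepsilon(f)+\Delta_{2\varepsilon}(g)=O(\varepsilon^{2+\alpha})$ for some $\alpha>0$.*

*(ii) $M=\mathbb R^d$, and $f,g$ are obtained from arbitrary classifiers $\tilde f,\tilde g$ with $\Delta_0(\tilde f)+\Delta_\varepsilon(\tilde g)=o(\varepsilon^2)$ by convolution with a common mollifier, whose width tends to zero slowly enough.*

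*Start at any $x_0\in\Omega$, run $n=\lfloor T/\varepsilon^2\rfloor$ steps, and output $x_n$ with a label drawn from $f(x_n)$. As $\varepsilon\to0$, the law of the output converges weakly to a law $\mu_T$. As $T\to\infty$, $\mu_T$ converges in total variation to $\mathcal D$ conditioned on $X\in\Omega$.*

Classifiers satisfying (i) exist by Theorem 2.1(c). In case (ii), the original classifiers need no regularity at all.

**An exact identity for penalized adversaries.** If the adversary pays a quadratic penalty, as in Sinha et al. (2018), the mechanism behind the sampler holds exactly. It then needs no smoothness, overlap or limit. We prove this in Appendix E.

**Theorem 3.3 (Gradients point to real examples).** *Let $\mathcal D$ be any compactly supported distribution in which each class has positive probability, and let $\tau>0$. The objective*
$$\mathbb E\sup_{z}\big[-\log q_Y(z)-|z-X|^2/(2\tau)\big]$$
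*has a minimizer $q$ and a possibly randomized optimal attack $Z$ with the following properties. Almost surely, each $\log q_y$ is differentiable at $Z$, and the point $R_y=Z+\tau\nabla\log q_y(Z)$ lies in the support of class $y$. Furthermore, $R_Y=X$, and if $Y'\sim q(Z)$ then $(R_{Y'},Y')\sim\mathcal D$.*

At this saddle point, the attack acts as an encoder and the classifier's gradient as an exact decoder.

## 4 Related work

Zhu et al. (2021) and Wang et al. (2022) interpret adversarial training as approximate training of an energy-based model, and evaluate the resulting samplers empirically. Yin et al. (2022) analyze a binary variant whose optimum describes the support of the data. Srinivas et al. (2023) show that gradient alignment is equivalent to robustness against off-manifold noise, and state as a hypothesis that robust training produces it. Theorem 3.1 proves a form of that hypothesis. We know of no earlier result showing that (1) identifies the input distribution or yields a convergent sampler.

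For two classes and the 0–1 loss, García Trillos and Murray (2022) and Bungert et al. (2024) relate small-radius adversarial training to density-weighted curvature flow. Morris et al. (2026) bound the displacement of the decision boundary. Bungert et al. (2023) write adversarial training as total variation regularization, and Lunk et al. (2026) study which Bayes classifier is selected as the radius vanishes. The correction (2) is what this viewpoint suggests formally. Theorem 2.1 establishes it for all near-minimizers of the multiclass cross-entropy loss. The minimax duality behind Theorem 3.3 is developed in general by García Trillos and García Trillos (2025), whose dual already involves weighted barycenters of data points.

Our results parallel those for denoising autoencoders, which learn the score (Vincent, 2011; Alain and Bengio, 2014). Sampling by alternating corruption and reconstruction is due to Bengio et al. (2013). Ceylan and Gutmann (2018) estimate densities by discriminating data from perturbed data. These methods use noise and objectives designed for learning a density, whereas (1) only asks for a label. Theorem 2.2(b) adapts to gradient fields the generic controllability theorem of Lobry (1972).

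## 5 Conclusions and future directions

For smooth, overlapping classes, a classifier cannot be nearly optimally robust without learning components of the score. Generically these components determine the data, and attacks on two classifiers suffice to sample from it.

Our results concern the population loss. Apart from Theorem 3.3, they are asymptotic in the radius, with constants that depend on $\mathcal D$. We prove no mixing rate, and expect the sampler to be slow when $K$ is much smaller than $m$. Quantitative bounds for tasks with many classes remain open, as do the binary case and $\ell_\infty$ attacks.

## A Proof of Theorem 2.1

The idea is to replace a given classifier near $S$ by an explicit smooth one. The adversary can exploit the seam between the two, but gains only an $O(\varepsilon)$ fraction of the error on a slightly larger set. Iterating this estimate, as in a Caccioppoli inequality, gives the theorem.

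Fix a bounded open set $W\subset\mathbb R^d$ containing $S$, such that $\pi$ is smooth and maps into $U$ on a neighborhood of $\overline W$. A *cutoff* is a function $\chi=\zeta^2$ with $\zeta\in C_c^\infty(W;[0,1])$. Write $\chi\prec\chi^+$ if $\chi^+=1$ on a neighborhood of $\operatorname{supp}\chi$. Throughout, $\varepsilon$ is small, and constants never depend on $\varepsilon$ or $q$.

**A reference attack.** Let $Z=\Phi_Y^{-\varepsilon}(X)$ if $X\in W$, and $Z=X$ otherwise. Then $Z\in M$ and $|Z-X|\le\varepsilon$. By Liouville's formula, on the support of any fixed cutoff the pair $(Z,Y)$ has densities
$$p_y^\varepsilon(z)=p_y(z)\exp\int_0^\varepsilon b_y(\Phi_y^tz)\,dt .$$
Put $p^\varepsilon=\sum_yp_y^\varepsilon$ and $\eta^\varepsilon_y=p_y^\varepsilon/p^\varepsilon$. On compact subsets of $U$, with all derivatives,
$$p^\varepsilon=p\,(1+O(\varepsilon)),\qquad \log\eta_y^\varepsilon=\log\eta_y+\varepsilon(b_y-\bar b)+O(\varepsilon^2).\tag{4}$$

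Call a family of smooth classifiers $r$ on $W$ *admissible* if $\|\log r-\log\eta\|_{C^2(W)}=O(\varepsilon)$. The family $\eta^\varepsilon$ is admissible. The reference attack is almost optimal against any such family.

**Lemma A.1.** *Let $r$ be admissible and $\chi$ a cutoff. There is $\kappa>0$ such that, whenever the closed ball $B(X,\varepsilon)$ meets $\operatorname{supp}\chi$, every $z$ in that ball satisfies*
$$-\log r_Y(z)\le-\log r_Y(Z)-\kappa|z-Z|^2/\varepsilon+C\varepsilon^3 .$$

*Proof.* Put $u=(Z-X)/\varepsilon$ and $h=z-Z$. The path from $X$ to $Z$ has unit speed and bounded curvature. Hence $u=-n_Y(X)+O(\varepsilon)$ and $|u|^2\ge1-C\varepsilon^2$. Expanding $|\varepsilon u+h|^2\le\varepsilon^2$ gives
$$\langle u,h\rangle\le-|h|^2/(2\varepsilon)+C\varepsilon^3 .$$
Also $-\nabla\log r_Y(Z)=au+O(\varepsilon)$, where $a=|\nabla\log\eta_Y(X)|$ is bounded above and away from zero. By Taylor's theorem,
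$$\log r_Y(Z)-\log r_Y(z)\le-a|h|^2/(2\varepsilon)+C\varepsilon^3+C\varepsilon|h|+C|h|^2 .$$
The last two terms sum to at most $a|h|^2/(4\varepsilon)+C'\varepsilon^3$. ∎

**A local energy.** Fix $q$ with $L_\varepsilon(q)<\infty$, and let $A=\sup_{z\in B(X,\varepsilon)}[-\log q_Y(z)]$. On the event $X\in W$, define
$$\sigma=A+\log q_Y(Z)\ge0,\qquad w=\log\frac{\eta_Y^\varepsilon(Z)}{q_Y(Z)},\qquad G=\sigma+w .$$
For a cutoff $\chi$, set
$$\mathcal E(\chi)=\mathbb E[\chi(Z)G]=\mathbb E[\chi(Z)\sigma]+\int_M\chi\,\mathrm{KL}(\eta^\varepsilon\|q)\,p^\varepsilon .\tag{5}$$
Since $G\le A$ and the uniform classifier has loss $\log K$,
$$0\le\mathcal E(\chi)\le L_\varepsilon(q)\le\log K+\Delta_\varepsilon(q).\tag{6}$$

Let $\psi(t)=\min(|t|,t^2)$. Then $\psi(t+t')\le4\psi(t)+4\psi(t')$ and $\psi(t)\le e\,(t+e^{-t}-1)$. Moreover, $\mathbb E[e^{-w}\mid Z]=1$ when $Z\in\operatorname{supp}\chi$. Together these give
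$$\mathbb E[\chi(Z)\psi(G)]\le4e\,\mathcal E(\chi).\tag{7}$$

**Lemma A.2.** *Let $r$ be admissible and $\chi\prec\chi^+$. Define $q'_y\propto q_y^{1-\chi}r_y^{\chi}$, so that $q'=q$ where $\chi=0$ and $q'=r$ where $\chi=1$. Then*
$$\Delta_\varepsilon(q')\le\Delta_\varepsilon(q)-\mathcal E(\chi)+\int_M\chi\,\mathrm{KL}(\eta^\varepsilon\|r)\,p^\varepsilon+C\varepsilon\,\mathcal E(\chi^+)+C\varepsilon^3 .$$

*Proof.* If $B(X,\varepsilon)$ misses $\operatorname{supp}\chi$, then the adversarial loss at $(X,Y)$ is unchanged and $\chi(Z)=0$.

Otherwise $\chi^+(Z)=1$. Put $H=A+\log r_Y(Z)$, take $z\in B(X,\varepsilon)$, and let $h=z-Z$. By Hölder's inequality, the normalizing sum in $q'$ is at most $1$. So Lemma A.1 gives
$$\begin{aligned}-\log q'_Y(z)&\le(1-\chi(z))A-\chi(z)\log r_Y(z)\\&\le A-\chi(Z)H+\Big[(\chi(Z)-\chi(z))H-\kappa\zeta(z)^2|h|^2/\varepsilon\Big]+C\varepsilon^3 .\end{aligned}$$

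We bound the bracket in two ways. Since $|h|\le2\varepsilon$, it is at most $C\varepsilon|H|$. Next, $\chi=\zeta^2$ implies $|\chi(Z)-\chi(z)|\le C\zeta(z)|h|+C\varepsilon^2$. Completing the square in $\zeta(z)|h|$ bounds the bracket by
$$C\varepsilon H^2+C\varepsilon^2|H|\le C'\varepsilon H^2+C'\varepsilon^3 .$$
It is therefore at most $C\varepsilon\psi(H)+C\varepsilon^3$. Taking the supremum over $z$ and then expectations,
$$L_\varepsilon(q')\le L_\varepsilon(q)-\mathbb E[\chi(Z)H]+C\varepsilon\,\mathbb E[\chi^+(Z)\psi(H)]+C\varepsilon^3 .$$

Finally, $H=G-\log(\eta^\varepsilon_Y/r_Y)(Z)$. The logarithm is $O(\varepsilon)$, and its conditional mean given $Z$ is $\mathrm{KL}(\eta^\varepsilon\|r)$. Thus $\psi(H)\le4\psi(G)+C\varepsilon^2$, and (7) completes the proof. ∎

**Part (a).** Apply Lemma A.2 with $r=\eta^\varepsilon$. Since $\Delta_\varepsilon(q')\ge0$,
$$\mathcal E(\chi)\le\Delta_\varepsilon(q)+C\varepsilon\,\mathcal E(\chi^+)+C\varepsilon^3 .$$
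Use this three times along a chain $\chi\prec\chi_1\prec\chi_2\prec\chi_3$, and bound $\mathcal E(\chi_3)$ by (6). For every cutoff $\chi$ we obtain
$$\mathcal E(\chi)\le(1+C\varepsilon)\Delta_\varepsilon(q)+C\varepsilon^3 .\tag{8}$$
Choosing $\chi=1$ on $S$ and using (4) and (5),
$$\int_S\mathrm{KL}(\eta^\varepsilon\|q)\,dP\le(1+C\varepsilon)\Delta_\varepsilon(q)+C\varepsilon^3 .\tag{9}$$
Part (a) follows from Pinsker's inequality and $\eta^\varepsilon=\eta+\varepsilon\dot\eta+O(\varepsilon^2)$.

**Parts (b) and (c).** The family $r_y\propto\eta_ye^{\varepsilon\beta_y}$ is admissible. By (4),
$$\mathrm{KL}(\eta^\varepsilon\|r)=\tfrac{\varepsilon^2}{2}\operatorname{Var}_{y\sim\eta}(\beta_y-b_y)+O(\varepsilon^3).$$
So (9) gives the lower bound in (b).

For the upper bound, choose $q$ with $\Delta_\varepsilon(q)\le\varepsilon^3$ and a cutoff equal to $1$ near $S$. Lemma A.2 and (8) give a classifier $q'$, equal to $r$ near $S$, with
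$$\Delta_\varepsilon(q')\le\tfrac{\varepsilon^2}{2}\int\chi\operatorname{Var}_{y\sim\eta}(\beta_y-b_y)\,dP+O(\varepsilon^3).$$
Divide by $\varepsilon^2$, let $\varepsilon\to0$, and then shrink $\operatorname{supp}\chi$ to $S$. This proves (b). Taking $\beta=b$ with a fixed cutoff proves (c).

**Inequality (3).** We have $\Delta_0(q)=\int\mathrm{KL}(\eta\|q)\,dP$. At each point, $\mathrm{KL}(\eta\|q)+\mathrm{KL}(\eta^\varepsilon\|q)$ is minimized by $q=(\eta+\eta^\varepsilon)/2$. On $S$ the minimum is $\frac{\varepsilon^2}{4}\operatorname{Var}_{y\sim\eta}(b_y)+O(\varepsilon^3)$. Integrate over $S$ and apply (9). ∎

## B Proof of Theorem 2.2

**Lemma B.1.** *On $U$, each of the families $\{\nabla\eta_y\}$, $\{n_y-n_k\}$ and $\{n_y-\bar n\}$ consists of smooth linear combinations of any of the others. Hence, together with their iterated brackets, they span the same subspace at each point.*

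*Proof.* Since $\sum_k\nabla\eta_k=0$, the weights $\lambda_k=|\nabla\eta_k|/\sum_j|\nabla\eta_j|$ satisfy $n_y=\sum_k\lambda_k(n_y-n_k)$. The other inclusions follow from the definitions. The claim about brackets follows from the Leibniz rule. ∎

**Part (a).** Use primes for objects associated with $\mathcal D'$. By Theorem 2.1(a), on every compact subset of $U\cap U'$,
$$\|\eta-\eta'+\varepsilon(\dot\eta-\dot\eta')\|_{L^2}=o(\varepsilon).$$
The set $U\cap U'$ is dense. So $\eta=\eta'$ on $M$, and $\dot\eta=\dot\eta'$ on $U$.

Put $h=\log(p'/p)$. By (2), $\langle n_y-n_k,\nabla h\rangle=0$ for all $y,k$. If two vector fields annihilate $h$, so does their bracket. By Lemma B.1, $\nabla h=0$ on $U^*$, and hence on $M$. Thus $h$ is constant, and $p=p'$.

**Part (b).** Near any point of $M$, some $m$ of the ambient coordinates form a chart. The polynomials $\theta_y$ can therefore realize any prescribed derivatives of order at most $2m$ at that point. Put $u=\log(\eta_2^\theta/\eta_1^\theta)$ and $v=\log(\eta_3^\theta/\eta_1^\theta)$.

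*Critical points.* Adding to $\theta_y$ an affine function $l$ with $l(x)=0$ changes $d\eta^\theta_y(x)$ by $\eta^\theta_y(1-\eta^\theta_y)\,dl$. So $\theta\mapsto d\eta_y^\theta(x)$ is a submersion for each $x$, and so is $\theta\mapsto du(x)$. By the parametric transversality theorem, for almost every $\theta$ the functions $u,\eta_1^\theta,\dots,\eta_K^\theta$ have only nondegenerate critical points. These form a closed discrete set.

*Brackets.* Fix all the polynomials except $\theta_3$, which fixes $u$. Define $V_0=\nabla v$ and $V_{k+1}=[\nabla u,V_k]$. Work in a chart with metric tensor $\mathsf g$, at a point $x$ where $a=\nabla u(x)\ne0$. By induction,
$$V_k(x)=\mathsf g^{-1}\,\partial^{k+1}v(x)[a,\dots,a,\,\cdot\,]+(\text{terms linear in lower derivatives of }v).$$
The map $T\mapsto T[a,\dots,a,\cdot]$ from symmetric tensors to covectors is onto, as one sees in a basis that starts with $a$. Choosing the derivatives of $v$ in increasing order shows that the affine map
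$$\theta_3\mapsto(V_0(x),\dots,V_{2m-1}(x))\in\mathbb R^{m\times2m}$$
is onto.

The matrices of rank less than $m$ form a finite union of submanifolds of codimension at least $m+1$. The same is then true of the set of pairs $(x,\theta_3)$ that map to them. Since $x$ has only $m$ dimensions, the projection of this set to $\theta_3$ is null.

Now take countably many charts and apply Fubini's theorem. For almost every $\theta$, the fields $V_k$ span the tangent space wherever $\nabla u\ne0$. Both $\nabla u$ and $\nabla v$ are smooth combinations of the $\nabla\eta_y^\theta$. Hence $M\setminus U^*$ is closed and discrete. As $m\ge2$, the set $U^*$ is connected and has full measure. ∎

## C Proof of Theorem 3.1

We may assume $\alpha\le1$. Cover $S$ by the interiors of finitely many closed coordinate balls of $M$, each contained in $U$ and in the neighborhood where $q^\varepsilon$ is uniformly smooth. Let $S'$ be their union.

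**Lemma C.1.** *Uniformly on $S'$, and with all derivatives along $M$,*
$$q^\varepsilon-\eta-\varepsilon\dot\eta=o(\varepsilon),\qquad \nabla q^\varepsilon-\nabla\eta=o(\sqrt\varepsilon).$$

*Proof.* On an $m$-dimensional ball, the Gagliardo–Nirenberg inequality states that
$$\|h\|_{C^j}\le C\|h\|_{L^2}^{1-t}\|h\|_{C^k}^{t},\qquad t=\frac{j+m/2}{k+m/2},\quad k>j.$$
So if every derivative of $h$ is bounded and $\|h\|_{L^2}=O(\varepsilon^a)$, then $\|h\|_{C^j}=O(\varepsilon^{a'})$ for every $a'<a$. Theorem 2.1(a) gives the first claim, with $a=1+\alpha/2$. In particular, the tangential part of $\nabla q^\varepsilon$ is $\nabla\eta+O(\varepsilon)$.

To control the normal part we use the slack $\sigma$ from Appendix A. Let $X\in S'$ and $\ell=-\log q_Y^\varepsilon$. Split $\gamma=\nabla\ell(X)$ into tangential and normal parts $\gamma_T+\gamma_N$. Then $\gamma$ is bounded, $\gamma_T=-\nabla\log\eta_Y(X)+O(\varepsilon)$, and $Z-X=-\varepsilon n_Y(X)+O(\varepsilon^2)$. With $z=X+\varepsilon\gamma/|\gamma|$, it follows that
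$$|z-Z|\le C\varepsilon(|\gamma_N|+\varepsilon),\qquad \langle\gamma,Z-X\rangle\le\varepsilon|\gamma_T|+C\varepsilon^2|\gamma_N| .$$
Since $\nabla\ell=\gamma+O(\varepsilon)$ on $B(X,\varepsilon)$,
$$\sigma\ge\ell(z)-\ell(Z)\ge\varepsilon(|\gamma|-|\gamma_T|)-C\varepsilon^2(|\gamma_N|+\varepsilon)\ge c\,\varepsilon|\gamma_N|^2-C'\varepsilon^3 .$$
The last step uses $|\gamma|-|\gamma_T|\ge|\gamma_N|^2/(2|\gamma|)$.

Apply (5) and (8) with a cutoff equal to $1$ near $S'$. This gives $\|\gamma_N\|_{L^2(S')}=O(\varepsilon^{(1+\alpha)/2})$ for each label. Interpolation proves the second claim. ∎

The lemma contains the first assertion of the theorem. It also shows that $\nabla q_y^\varepsilon/|\nabla q_y^\varepsilon|$ equals $n_y+o(\sqrt\varepsilon)$ on $S$. By uniform smoothness, this field is uniformly Lipschitz on a fixed neighborhood of $S$ in $\mathbb R^d$. Grönwall's inequality gives the second assertion. ∎

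## D Proof of Theorem 3.2

We compute the effect of one step, show that the sampler stays close to $M$, and identify its limit as a diffusion that is reversible for $P$. Put $\chi=\zeta^2$. Vector fields act on functions by differentiation.

**What the classifiers satisfy.** In both cases there is a compact neighborhood $S'$ of $S$ in $U$ with the following properties.

1. $f$ and $g$ are bounded in $C^5$ on a fixed neighborhood of $S'$ in $\mathbb R^d$.
2. On $S'$, $g\to\eta$ and $g-f=\varepsilon\dot\eta+o(\varepsilon)$ uniformly.
3. On $S'$, the fields $\nabla f-\nabla\eta$ and $\nabla g-\nabla\eta$ and their first derivatives along $M$ are bounded by some $\delta\ge\varepsilon$. Here $\delta\to0$, and $\delta=o(\sqrt\varepsilon)$ if $m<d$.

In case (i), these follow from Lemma C.1 at radii $\varepsilon$ and $2\varepsilon$.

In case (ii), Pinsker's inequality and Theorem 2.1(a) show that $\tilde f-\eta$ and $\tilde g-\eta-\varepsilon\dot\eta$ are $o(\varepsilon)$ in $L^2$ on a neighborhood of $S'$. Convolution at width $t$ maps $L^2$ to $C^5$ with norm $O(t^{-5-d/2})$. So if $t\to0$ slowly enough, the convolved errors are $o(\varepsilon)$ in $C^5$. The convolutions of $\eta$ and $\dot\eta$ converge to these functions in $C^5$, and the convolution of $\eta$ cancels in $g-f$. The three properties follow.

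**One step.** Let $\rho(x)$ be the distance from $x$ to $M$. The sampler always remains within $\varepsilon$ of $\operatorname{supp}\zeta$. Call such a point *good* if $\rho(x)\le\sqrt\varepsilon$. By compactness, good points lie within $o(1)$ of $S$. Near them, the fields
$$v_y=\nabla g_y/|\nabla g_y|,\qquad u_y=v_y-\sum_kg_kv_k$$
are bounded in $C^4$. At a good point, Taylor expansion from $\pi(x)$ gives
$$(g-f)(x)=\varepsilon\dot\eta(\pi x)+o(\varepsilon)+O(\rho^2),\tag{10}$$
because $\delta\rho=o(\varepsilon)$. In particular, $g-f=O(\varepsilon)$ there.

For a smooth function $\varphi$, define
$$T_y(z)=\chi(z)\Big[\sum_kg_k(z)\varphi(\Psi_k^\varepsilon z)-\varphi(\Psi_y^\varepsilon z)\Big].$$
Then $\sum_yg_yT_y=0$, and $T_y=-\varepsilon\chi\,u_y\varphi+O(\varepsilon^2)$ in $C^2$. Let $x^+$ be the state after one step from a good point $x$. By the definition of the sampler,
$$\mathbb E\varphi(x^+)-\varphi(x)=\sum_yf_y(x)\,T_y(\Psi_y^{-\varepsilon}x).$$
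Expand in $\varepsilon$ and subtract $\sum_yg_yT_y(x)=0$. With everything evaluated at $x$, this gives
$$\mathbb E\varphi(x^+)-\varphi(x)=\varepsilon\sum_y(g_y-f_y)\,\chi\,u_y\varphi+\varepsilon^2\sum_yf_y\,v_y(\chi\,u_y\varphi)+O(\varepsilon^3).\tag{11}$$

**The sampler stays near $M$.** There is nothing to prove if $m=d$. Otherwise let $N(x)=x-\pi(x)$, so that $|N|=\rho$. Tangent fields annihilate $N$ on $M$. By property 3, $v_yN$ and its first derivatives along $M$ are therefore $O(\delta)$ on $S'$. Also, $v_y$ is within $O(\delta)$ of a tangent field there. So at a good point, each of $v_yN$, $u_yN$ and $v_y(\chi\,u_yN)$ is $O(\delta+\rho)$.

Apply (11) to the components of $N$, and also expand $N$ along the two attacks. This gives
$$|\mathbb EN(x^+)-N(x)|\le C\varepsilon^2(\delta+\rho),\qquad |N(x^+)-N(x)|\le C\varepsilon(\delta+\rho).$$
Hence $\mathbb E\rho(x^+)^2\le(1+C\varepsilon^2)\rho(x)^2+C\varepsilon^2\delta^2$.

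Let $k^*$ be the first time the state is not good. Since $\rho(x_0)=0$, iteration and Markov's inequality give
$$\max_{k\le n}\mathbb E\rho(x_{k\wedge k^*})^2\le e^{CT}\delta^2=o(\varepsilon),\qquad \Pr[k^*\le n]\to0 .\tag{12}$$

**The limiting diffusion.** On $S'$, we have $v_y\to n_y$ and $u_y\to n_y-\bar n$, together with first derivatives along $M$. By (10) and (11), uniformly over good points,
$$\mathbb E\varphi(x^+)-\varphi(x)=\varepsilon^2\,\mathcal G\varphi(\pi x)+o(\varepsilon^2)+O(\varepsilon\rho^2),\tag{13}$$
where
$$\mathcal G\varphi=\sum_y\eta_y\big[(b_y-\bar b)F_y+n_yF_y\big],\qquad F_y=\chi\,\langle n_y-\bar n,\nabla\varphi\rangle .$$
The errors are uniform over test functions bounded in $C^4$.

Since $\sum_y\eta_yF_y=0$, the term with $\bar b$ vanishes. By (2), $\mathcal G\varphi=p^{-1}\sum_y\operatorname{div}(p_yF_yn_y)$. The same identity lets us replace $n_y$ by $n_y-\bar n$ in this sum. Therefore
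$$\mathcal G\varphi=\frac1p\sum_y\operatorname{div}\big(p\,(w_y\varphi)\,w_y\big),\qquad w_y=\zeta\sqrt{\eta_y}\,(n_y-\bar n).\tag{14}$$

The fields $w_y$ are smooth and compactly supported, and they vanish outside $\Omega$. A Stratonovich equation with smooth, compactly supported coefficients generates a flow of diffeomorphisms, and its semigroup maps smooth data to smooth solutions of the backward equation (Kunita, 1990). Let $\xi_t$ be the diffusion with generator $\mathcal G$ started at $x_0$, and let $Q_t$ be its semigroup. The flow fixes $M\setminus\Omega$ pointwise, so $\xi_t$ stays in $\Omega$.

Fix $\varphi\in C_c^\infty(M)$ and put $\varphi_k=(Q_{T-k\varepsilon^2}\varphi)\circ\pi$. By (13) and the backward equation, when $x_k$ is good,
$$\mathbb E[\varphi_{k+1}(x_{k+1})-\varphi_k(x_k)\mid x_k]=o(\varepsilon^2)+O(\varepsilon\rho(x_k)^2).$$
Sum over $k<n\wedge k^*$. By (12), the total expected error is $o(1)$, and $x_n$ converges in law to $\xi_T$. Since $f\to\eta$ at good points, the output converges in law to $\xi_T$ with a label drawn from $\eta(\xi_T)$. This law is $\mu_T$.

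**Convergence to the data.** It remains to show that the law of $\xi_T$ tends to $P(\cdot\mid\Omega)$ in total variation. By Lemma B.1, the fields $w_y$ and their brackets span the tangent space at every point of $\Omega$.

Hörmander's theorem (1967) states that if smooth fields $X_0,\dots,X_r$ and their brackets span at every point, then every distributional solution of $(\sum_{j\ge1}X_j^2+X_0+c)u=0$, with $c$ smooth, is smooth. Apply it to the forward equation on $(0,\infty)\times\Omega$. It follows that, for some $t_0>0$, the law of $\xi_{t_0}$ has a density $h_0\in L^1(P)$.

The semigroup $Q_t$ preserves $C_c^\infty(M)$, on which $\mathcal G$ is symmetric with respect to $P$ by (14). So $Q_t$ is self-adjoint on $L^2(P)$, with $C_c^\infty(M)$ as a core for its generator. In particular, $\xi_{t_0+t}$ has density $Q_th_0$.

For $h\in L^2(P)$, the spectral theorem gives $Q_th\to h_\infty$ with $\mathcal Gh_\infty=0$. Choose $\phi_j\in C_c^\infty(M)$ converging to $h_\infty$ in the graph norm. Then
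$$\sum_y\|w_y\phi_j\|_{L^2(P)}^2=-\langle\phi_j,\mathcal G\phi_j\rangle_{L^2(P)}\to0 .$$
So every $w_y$, and hence every bracket, annihilates $h_\infty$ as a distribution. Thus $h_\infty$ is constant on the connected set $\Omega$.

Finally, $Q_t$ is a contraction on $L^1(P)$, and $L^2(P)$ is dense in $L^1(P)$. So $Q_th_0$ converges in $L^1(P)$ to a function that is constant on $\Omega$. It is a probability density supported in $\Omega$, so the limit is $\mathbf 1_\Omega/P(\Omega)$. ∎

## E Proof of Theorem 3.3

Let $B$ be the convex hull of the support of $X$, and put $c(x,z)=|z-x|^2/(2\tau)$. At first, restrict attacks to $B$ and consider continuous positive classifiers on $B$.

**A minimizer exists.** Given such a classifier $q$, define
$$a_y(x)=\max_{z\in B}[-\log q_y(z)-c(x,z)],\qquad \hat\ell_y(z)=\min_{x\in B}[a_y(x)+c(x,z)].$$
Then $\hat\ell_y\ge-\log q_y$ and $\hat\ell_y(z)-c(x,z)\le a_y(x)$. The first inequality gives $\sum_ye^{-\hat\ell_y}\le1$. With the second, it shows that the classifier proportional to $e^{-\hat\ell_y}$ has objective no larger than that of $q$.

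The log-probabilities of this classifier are Lipschitz with constant $2\operatorname{diam}(B)/\tau$. Along a minimizing sequence they are also bounded, because each class has positive probability. By the Arzelà–Ascoli theorem, a minimizer $q$ exists.

**The saddle point.** Consider the payoff $\mathbb E[-\log q_Y(Z)-c(X,Z)]$. It is convex and continuous in $q$. It is linear and continuous on the weakly compact convex set of laws of $(X,Y,Z)$ with $(X,Y)\sim\mathcal D$ and $Z\in B$. By Sion's minimax theorem, there is such a law for which $Z$ is almost surely an optimal attack on $q$, and $q$ is a best response.

Perturbing $\log q_y$ by continuous functions and renormalizing shows that $q(Z)$ is the conditional law of $Y$ given $Z$. So $q$ is a best response among all Borel classifiers.

Extend $q$ to $\mathbb R^d$ by composing with the projection onto $B$. Projection does not increase the distance to $X$, so $Z$ remains optimal among all attacks. Hence $q$ minimizes the original objective.

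**The gradients.** Since $q_y>0$, the law of $Z$ given $Y=y$ has the same null sets as the law of $Z$. So for almost every value $z$ of $Z$, and every $y$, there is a point $x_y$ in the support of class $y$ for which $z$ is an optimal attack. This means that
$$q_y(z')\ge h_y(z'):=q_y(z)\,e^{c(x_y,z)-c(x_y,z')}\quad\text{for all }z',$$
with equality at $z'=z$.

The smooth function $1-\sum_kh_k$ is nonnegative and vanishes at $z$. Therefore
$$0\le q_y(z')-h_y(z')\le1-\sum_kh_k(z')=O(|z'-z|^2).$$
Thus $q_y$ is differentiable at $z$, with $\nabla\log q_y(z)=(x_y-z)/\tau$. In other words, $R_y=x_y$.

For the true label we may take $x_Y=X$, so $R_Y=X$. Finally, $(Z,Y')$ has the same law as $(Z,Y)$. Hence $(R_{Y'},Y')$ has the same law as $(X,Y)$. ∎
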